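# Exponential Solution Paths and NP-completeness of Bandwidth Tuning for the Gaussian Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods exist for choosing the bandwidth of a Gaussian support vector machine (SVM), but none is known to find the best value efficiently. This paper determines the worst-case complexity of that choice. For $n$ training points with integer coordinates of moderate size, the solution path in the bandwidth has $2^{\Theta(n)}$ breakpoints in the worst case. The one-parameter family of trained classifiers has worst-case VC dimension $\Theta(n)$. Deciding whether some bandwidth classifies five validation points correctly is NP-complete. The lower bounds use only Boolean data and hold for every penalty $C\ge1$, including the hard margin. They follow from a construction in which an SVM with a narrow kernel evaluates a prescribed ReLU network, with the bandwidth as its input.

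## 1 Introduction

The SVM with a Gaussian kernel is a standard classifier [1, 2], and its accuracy depends strongly on the bandwidth. The bandwidth is usually selected by grid search or by gradient steps on an error estimate [3], with no guarantee of optimality. Since it is a single number, one might expect an exact search to need little computation and little validation data. We show that both expectations fail in the worst case.

Hastie et al. [4] traced the SVM solution exactly as the penalty $C$ varies, and observed a roughly linear number of breakpoints. Wang et al. [5] extended path following to the bandwidth, and Giesen et al. [6] gave guarantees for approximate bandwidth paths. Gärtner et al. [7] proved that the path in $C$ can be exponentially long for a linear SVM, and Mairal and Yu [8] proved the same for the Lasso. Both examples use real coordinates of very different magnitudes and keep the kernel fixed. The bandwidth changes all off-diagonal entries of the Gram matrix nonlinearly, so these examples do not cover it. The limits of very wide and very narrow kernels are understood [9], but to our knowledge the worst-case complexity of the path between them has remained open.

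Other work concerns the statistical or the computational cost of tuning. On the statistical side, general frameworks bound the pseudo-dimension of tuning problems with Pfaffian or semi-algebraic structure [10, 11]. Balcan and Sharma [12] proved a linear lower bound for the Gaussian bandwidth in graph-based semi-supervised learning. On the computational side, bilevel linear programming is hard even with one upper-level variable [13]. These results give no lower bound for the SVM, whose optimization problem is fixed by the data alone. We prove an exponential lower bound for its bandwidth path, a linear lower bound on the VC dimension, and NP-hardness. We know of no earlier result of any of these three kinds for the Gaussian SVM, and we give a matching upper bound for each.

Our construction uses sparse Boolean vectors with only two distinct distances. For a narrow kernel, most multipliers then have a closed form, and the others satisfy the equations of a ReLU network with symmetric weights. That weak feedback makes a symmetric network almost feed-forward is an idea of Xie and Seung [14]. We program the network with the folding and bit-extraction devices of neural network theory [15, 16]. The main obstacle is that signals decay exponentially with depth, while the bandwidth perturbs every gate directly. We overcome it with a gadget that makes this perturbation vanish to second order.

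Section 2 defines the three complexity measures. Section 3 gives the construction and the main theorem, Section 4 works through an example, and Section 5 lists what remains open.

## 2 Problem Formulation

Let $S=\{(x_i,y_i)\}_{i=1}^n$ consist of distinct points of $\mathbb R^d$ with labels $y_i=\pm1$, both labels being present. For $\gamma>0$, let $K_\gamma(x,x')=\exp(-\gamma\|x-x'\|^2)$. Given $C\in(0,\infty]$, the SVM solves

$$
\min_\alpha\ \frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_\gamma(x_i,x_j)-\sum_i\alpha_i
\quad\text{s.t.}\quad \sum_i\alpha_iy_i=0,\quad 0\le\alpha_i\le C. \tag{1}
$$

The Gram matrix is positive definite, so the solution is unique. The decision function is $f(x)=\sum_i\alpha_iy_iK_\gamma(x,x_i)+b$. A feasible $\alpha$ is optimal if and only if, for some $b$,

$$
y_if(x_i)\ge1\ \text{ whenever }\alpha_i<C,\qquad y_if(x_i)\le1\ \text{ whenever }\alpha_i>0. \tag{2}
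$$

The offsets satisfying (2) form a compact interval, and we take its midpoint. The predicted label is $+1$ if $f(x)>0$ and $-1$ otherwise. We study three quantities.

(i) A *breakpoint* is a value of $\gamma$ at which the partition of the indices into $\{\alpha_i=0\}$, $\{0<\alpha_i<C\}$ and $\{\alpha_i=C\}$ is not locally constant. An exact path algorithm visits every breakpoint.

(ii) A *task* is a pair $(S,x)$ with $|S|\le n$. A training set or task is *$M$-integral* if all squared distances between its points are integers at most $M$. Let $V(n,M)$ be the VC dimension, on $M$-integral tasks, of the maps $(S,x)\mapsto\mathbf 1\{f(x)>0\}$ indexed by $\gamma$. Competing with the best bandwidth up to error $\varepsilon$, with constant confidence, takes $\Theta(V(n,M)/\varepsilon^2)$ labeled tasks [17, Theorem 6.8]. Let $V_\mu(n,M)$ be the largest number of such tasks on which every sign pattern is realized with $|f(x)|>\mu$.

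(iii) The *tuning problem* asks, given $S$ and a labeled validation set, whether some $\gamma$ has validation error zero.

## 3 Solution Approach

We first specify the networks that the SVM will evaluate. Write $t_+=\max(t,0)$.

**Definition 1** A *network* has gates in layers $0,\dots,L$ and integer weights $W_{gg'}=W_{g'g}$, which vanish unless $g$ and $g'$ lie in consecutive layers. Layer $0$ consists of a *unit* $u_0$ and an *input* $\xi_0$. Each layer $\ell\ge1$ contains a unit $u_\ell$, whose only nonzero weight to layer $\ell-1$ is $W_{u_\ell u_{\ell-1}}=1$.

A *$\delta$-evaluation* assigns values $v(u_\ell)=1$ and $v(\xi_0)\in[0,8]$, and to each other gate $g$ of layer $\ell$ a value

$$
v(g)=\Big(\sum_{g'\text{ in layer }\ell-1}W_{gg'}v(g')+e_g\Big)_+,\qquad |e_g|\le\delta .
$$

The network is *$\delta$-bounded* if all values in all $\delta$-evaluations are at most $13$.

A *readout* is a nonzero integer combination $\sum_g\lambda_g\,g$ of gates in one layer. A network with a list of readouts has *degree* $\Delta\ge9$ if $\sum_{g'}|W_{gg'}|<\Delta$ for every gate, $\sum_g|\lambda_g|\le\Delta$ for every readout, and each gate occurs in at most $\Delta$ readouts.

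Given a network of integer degree $\Delta$ and $0<\delta\le1/10$, set

$$
r=\lceil10^3\Delta^3/\delta\rceil,\qquad h=2\Delta+18,\qquad P=4L+8 .
$$

We create points, and sets of points called *blocks*, as follows.

- **Chain.** Add gates $c_0,\dots,c_{P-1}$. Put $c_P=u_0$ and $W_{c_{i-1}c_i}=1$ for $1\le i\le P$.

- **Gates and wires.** Each gate $g$ has $2\Delta$ training points $(g,i,y)$, called its *copies*, where $i\in\mathbb Z_\Delta$ and $y=\pm1$ is the label. List each pair of gates with $W_{gg'}\neq0$ once. For all $i$, $y$ and $0\le j<|W_{gg'}|$, create the block $\{(g,i,y),\ (g',i+j,-y\operatorname{sgn}W_{gg'})\}$.

- **Cells.** To attach an *$(m,\sigma)$-cell* to a point with label $y$, create $m$ training points with label $\sigma y$ and put all $m+1$ points in one block. Attach one $(2r,+1)$-cell to each copy of $c_0$, and two $(2r,+1)$-cells to each copy of $\xi_0$. All other gates are called *neutral*. Attach nine $(r,-1)$-cells and eight $(2r,+1)$-cells to each of their copies.

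- **Gauges.** For each $m\in\{1,r,2r,2r+1\}$ and each label, create five disjoint blocks of $m$ new training points with that label. One point from each of these blocks is called a copy of the *gauge* $[m]$.

- **Probes.** The *probe* of an integer combination $\sum\lambda_g\,g$ of gates and gauges is a new point, not in the training set. For each $g$, it forms two-point blocks with $|\lambda_g|$ distinct copies of $g$ having label $\operatorname{sgn}\lambda_g$. Create a probe for each readout, and four further probes, the *guards*, for

$$
4[1]-5[r],\qquad 4[2r]-3[r],\qquad 3[r]-4[2r+1],\qquad 8u_0-\xi_0 .
$$

- **Coordinates.** Give each block a coordinate, equal to $1$ on its points and $0$ elsewhere. No point lies in more than $17+\Delta+\Delta+1=h$ blocks. Add private coordinates until every point has exactly $h$ ones.

Two points share at most one block, so all squared distances are $2h-2$ or $2h$. A network with $N$ gates gives $O(\Delta rN)$ points, in time polynomial in $N$, $\Delta$ and $1/\delta$.

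**Theorem 1** For a $\delta$-bounded network, the data set above has the following properties.

1. Let $\gamma>0$ and $C\in(0,\infty]$ be such that $f\ge0$ at the four guards. Then all copies of a gate $g$ have the same multiplier $\alpha_g$. The ratios $v(g)=\alpha_g/\alpha_{u_\ell}$, for $g$ in layer $\ell$, form a $\delta$-evaluation. At the probe of a readout in layer $\ell$, we have $f=U_\ell\sum_g\lambda_gv(g)$ with $U_\ell\ge(6r)^{-5L-9}$.

2. There is a compact interval $\Gamma$ of values of $\gamma$ on which, for every $C\in[1,\infty]$, we have $f\ge0$ at the guards. On $\Gamma$ the values $v(g)$ are continuous, and the range of $v(\xi_0)$ contains $[1,7]$. Where $v(\xi_0)\in[1,7]$ on $\Gamma$, we have $f>0$ at the guards.

*Proof.* The proof is given in the Appendix. ∎

We apply Theorem 1 to the *folding network* with $k$ stages. It has depth $2k$, with a gate $\xi_j$ in layer $2j$ and gates $p_j,q_j$ in layer $2j+1$. For $0\le j<k$, its weights are those of

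$$
p_j=(\xi_j-4u_{2j})_+,\qquad q_j=(4u_{2j}-\xi_j)_+,\qquad \xi_{j+1}=(12u_{2j+1}-4p_j-4q_j)_+ . \tag{3}
$$

In any $\delta$-evaluation, $v(\xi_j)\le12+\delta$ and $v(p_j),v(q_j)\le8+2\delta$, so this network is $\delta$-bounded. Algorithm 1 extends it to a reduction from 3-SAT.

> **Algorithm 1: Reduction from 3-SAT to bandwidth tuning**
>
> Input: a formula with variables $0,\dots,k-1$ and $J$ clauses.
>
> 1. Build the folding network with $k$ stages.
> 2. Carry each $p_j$ and $q_j$ to layer $2k$ along a path of new gates with weights $1$. The two final gates represent variable $j$ and its negation.
> 3. In layer $L=2k+1$, add a unit and, for each clause $i$, a gate $o_i=(u_{2k}-\text{sum of its literals})_+$.
> 4. Apply the construction with the single readout $u_L-2\sum_io_i$, with $\Delta=3J+23$ and $\delta=1/(10JL)$.
> 5. Output the training set. The validation set consists of the five probes, all labeled $+1$.

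Our main result answers the three questions of Section 2.

**Theorem 2** Fix $C\in[1,\infty]$. In the first two statements, let $n$ be large and $128\le M\le2^n$.

1. *Path complexity*: Some training set of at most $n$ Boolean vectors, each with $64$ ones, has $2^{\Omega(n)}$ different sets of support vectors as $\gamma$ varies. The maximum number of breakpoints of an $M$-integral training set is $2^{\Theta(n)}$. For arbitrary real data it is at most $2^{O(n\log n)}$.

2. *Sample complexity*: $V(n,M)=\Theta(n)$, and the lower bound is attained by tasks that share one training set. For arbitrary real data the VC dimension is $O(n\log n)$. If $C<\infty$ and $0<\mu\le1/n$, then $V_\mu(n,M)=\Theta(\min\{n,\log(1/\mu)\})$.

3. *Computational complexity*: For Boolean data and five validation points, it is NP-hard to distinguish minimum validation error $0$ from minimum validation error at least $1/5$. This remains true if $C\in(0,\infty]$ is tuned together with $\gamma$. For fixed rational $C\ge1$ or $C=\infty$, the tuning problem on Boolean data is NP-complete.

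*Proof.* **Every bit string occurs.** Apply Theorem 1 to a $\delta$-bounded network containing (3). Put $R_0=[1,3]$ and $R_1=[5,7]$. We claim that for each $\omega\in\{0,1\}^k$ there is $\gamma_\omega\in\Gamma$ at which

$$
v(\xi_j)\in R_{\omega_j}\qquad(0\le j<k). \tag{4}
$$

Let $T(t)=(12-4|t-4|)_+$. On $\Gamma$ we have $|v(\xi_{j+1})-T(v(\xi_j))|\le9\delta<1$. Suppose the range of $v(\xi_j)$ on a compact interval $\Gamma_j$ contains $[1,7]$, as it does for $\Gamma_0=\Gamma$. By continuity, some compact subinterval $\Gamma_{j+1}$ is mapped exactly onto $R_{\omega_j}$. The map $T$ sends the two endpoints of $R_{\omega_j}$ onto $\{0,8\}$. Hence the range of $v(\xi_{j+1})$ on $\Gamma_{j+1}$ again contains $[1,7]$. Any point of $\Gamma_k$ satisfies (4).

**Lower bounds in statements 1 and 2.** Take the folding network with the readouts $\xi_j-4u_{2j}$ for $0\le j<k$, with $\Delta=23$ and $\delta=1/10$. Then $h=64$, $r$ is an absolute constant, and the training set has $O(k)$ points.

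At $\gamma_\omega$, we have $v(p_j)>0$ if $\omega_j=1$ and $v(p_j)=0$ if $\omega_j=0$. This gives $2^k$ different sets of support vectors, and therefore at least $(2^k-1)/2$ breakpoints.

At the $j$-th readout probe, $f$ has sign $2\omega_j-1$ and absolute value at least $(6r)^{-10k-9}$. The $k$ probes are thus shattered with this margin. Choosing $k$ as a small constant multiple of $n$, or of $\min\{n,\log(1/\mu)\}$, gives the lower bounds.

**Upper bounds without a margin.** Fix a task $(S,x)$ and one of the at most $3^n$ partitions of the indices. Let $F$ be the part with $0<\alpha_i<C$. We list $O(n^2)$ *test functions* of $\gamma$. Their signs determine whether this partition is the optimal one and, if it is, the sign of $f(x)$.

If $F\ne\emptyset$, the equations $\sum\alpha_iy_i=0$ and $y_if(x_i)=1$ for $i\in F$ form a linear system in $(\alpha_F,b)$. Its determinant never vanishes, because the Gram matrix is positive definite. The test functions are the numerators given by Cramer's rule for $\alpha_i$, $C-\alpha_i$ (if $C<\infty$), $y_if(x_i)-1$ and $f(x)$.

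If $F=\emptyset$, then $\alpha$ is a constant vector, and its feasibility does not depend on $\gamma$. Write $f_0=\sum_i\alpha_iy_iK_\gamma(\cdot,x_i)$ and $b_i=y_i-f_0(x_i)$. Each condition in (2) reads $b\ge b_i$ or $b\le b_i$. The test functions are $b_i-b_j$ and $f_0(x)+(b_i+b_j)/2$.

Every test function is a linear combination of terms $e^{-\gamma E}$, where $E$ is a sum of at most $n+2$ squared distances. The number $Z$ of possible exponents is $2^{O(n\log n)}$ in general, and at most $(n+2)M+1$ for an $M$-integral task. By Rolle's theorem, such a combination is identically zero or has fewer than $Z$ real zeros.

Consequently $B=O(3^nn^2Z)$ points cut $(0,\infty)$ into open intervals on which the partition and the sign of $f(x)$ are constant. This bounds the number of breakpoints. If $k$ tasks are shattered, then $2^k\le2kB+1$, so $k=O(\log B)$.

**Upper bound with a margin.** Let $C<\infty$. Suppose that all kernel values among the points of a task differ by at most $\varepsilon\le1$ between $\gamma$ and $\gamma'$. Let $K,K'$ be the two Gram matrices and $w,w'$ the two vectors $(\alpha_iy_i)_i$. The feasible set of (1) does not depend on $\gamma$. Adding the two first-order optimality inequalities gives $(Kw-K'w')^\top(w-w')\le0$, so

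$$
(w-w')^\top K(w-w')\le(w-w')^\top(K'-K)w'\le2n^2C^2\varepsilon .
$$

By Cauchy–Schwarz in the feature space, $f_0$ changes by at most $nC(\sqrt{2\varepsilon}+\varepsilon)$ at each point of the task.

The offsets satisfying (2) are the minimizers of $\sum_i(1-y_i(f_0(x_i)+b))_+$. If $n_+$ labels are positive, they form the interval between the $n_+$-th and $(n_++1)$-th smallest $b_i$. The midpoint therefore obeys the same bound, and $f(x)$ changes by at most $5nC\sqrt\varepsilon$.

Take $\varepsilon=(\mu/(5nC))^2$. Each kernel value is monotone in $\gamma$. Hence $(n+1)^2/\varepsilon$ cuts per task leave intervals on which $f(x)$ cannot both exceed $\mu$ and fall below $-\mu$. Counting as above gives $V_\mu(n,M)=O(\log(nC/\mu))$. Since also $V_\mu(n,M)\le V(n,M)$, statement 2 follows.

**Statement 3.** The network of Algorithm 1 has degree $\Delta$. It is $\delta$-bounded, because carried values are at most $8+(2k+2)\delta$ and clause values are at most $1+\delta$.

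Suppose $\omega$ satisfies the formula and $C\ge1$. At $\gamma_\omega$ the guards are positive. Every true literal has value at least $1-2k\delta$ in layer $2k$, so $v(o_i)\le L\delta$ for every clause. The readout is at least $1-2JL\delta>0$, and the validation error is zero.

Suppose the formula is unsatisfiable, and take any $\gamma>0$ and $C\in(0,\infty]$. If $f<0$ at a guard, that guard is misclassified. Otherwise Theorem 1 gives a $\delta$-evaluation. Declare variable $j$ true when $v(\xi_j)\ge4$. Every false literal then has value at most $2k\delta$. Some clause has only false literals, and for it $v(o_i)\ge1-3L\delta\ge0.7$. The readout is negative, so its probe is misclassified.

For membership in NP, guess the optimal partition and, if $F=\emptyset$, the two indices that bound the interval of offsets. On Boolean data the test functions are polynomials in $t=e^{-\gamma}$ of degree at most $(n+2)d$, computable in polynomial time. Whether a list of sign conditions on univariate rational polynomials has a solution $t\in(0,1)$ is decidable in polynomial time [18, Chapter 10]. ∎

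## 4 Numerical Example

The numbers in this section are computed directly from the construction, whose constants we have not optimized. For the folding network, $h=64$ and $r=121{,}670{,}000$. The interval $\Gamma$ begins where $\sum_{j=1}^{63}e^{2\gamma j}=2r$, that is, at $\gamma\approx0.142$. The table shows the error-free evaluation of (3) for $k=3$. As the input increases, the bit strings appear in Gray code order.

| $v(\xi_0)$ | 1.375 | 1.625 | 2.375 | 2.625 | 5.375 | 5.625 | 6.375 | 6.625 |
|---|---|---|---|---|---|---|---|---|
| $v(\xi_1)$ | 1.5 | 2.5 | 5.5 | 6.5 | 6.5 | 5.5 | 2.5 | 1.5 |
| $v(\xi_2)$ | 2 | 6 | 6 | 2 | 2 | 6 | 6 | 2 |
| $\omega$ | 000 | 001 | 011 | 010 | 110 | 111 | 101 | 100 |

These training problems are well conditioned for every $k$. In the notation of the Appendix, each off-diagonal kernel value on $\Gamma$ is at most $h/z<3\cdot10^{-7}$. Blocks have at most $2r+1\le z$ points, so the eigenvalues of $zI+A$ lie in $[z-h,(h+1)z]$. On the hyperplane $\sum\alpha_iy_i=0$, the objective (1) therefore has condition number below $66$.

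## 5 Conclusions and Future Work

We showed that the bandwidth of a Gaussian SVM can serve as the input of a ReLU network encoded in Boolean training data. As a result, exact path following takes exponentially many steps, and exact tuning is NP-complete. The bandwidth alone can have VC dimension proportional to the size of the training set.

The decision values in our examples are exponentially small, so the results do not conflict with approximate path methods such as [6]. The bound on $V_\mu$ shows that, for fixed finite $C$, linear capacity requires values this small.

We have not closed the gap between $n$ and $n\log n$ for real data of unlimited precision. Our examples also have dimension growing with $n$, and the hardness result concerns a hold-out set. Fixed dimension, a fixed penalty $C<1$, and cross-validation are left open.

## Broader Impact

These are worst-case results about a model selection procedure, and we expect no direct societal effect.

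## References

[1] C. Cortes and V. Vapnik, "Support-vector networks," *Machine Learning*, vol. 20, 1995.

[2] C.-C. Chang and C.-J. Lin, "LIBSVM: A library for support vector machines," *ACM Trans. Intelligent Systems and Technology*, vol. 2, 2011.

[3] O. Chapelle, V. Vapnik, O. Bousquet, and S. Mukherjee, "Choosing multiple parameters for support vector machines," *Machine Learning*, vol. 46, 2002.

[4] T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu, "The entire regularization path for the support vector machine," *JMLR*, vol. 5, 2004.

[5] G. Wang, D.-Y. Yeung, and F. H. Lochovsky, "A kernel path algorithm for support vector machines," in *ICML*, 2007.

[6] J. Giesen, S. Laue, and P. Wieschollek, "Robust and efficient kernel hyperparameter paths with guarantees," in *ICML*, 2014.

[7] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Computational Geometry*, vol. 3, 2012.

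[8] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *ICML*, 2012.

[9] S. S. Keerthi and C.-J. Lin, "Asymptotic behaviors of support vector machines with Gaussian kernel," *Neural Computation*, vol. 15, 2003.

[10] M.-F. Balcan, A. T. Nguyen, and D. Sharma, "Algorithm configuration for structured Pfaffian settings," *TMLR*, 2025.

[11] T. Q. Le, A. T. Nguyen, and V. A. Nguyen, "Provably data-driven multiple hyper-parameter tuning with structured loss function," arXiv:2602.02406, 2026.

[12] M.-F. Balcan and D. Sharma, "Data driven semi-supervised learning," in *NeurIPS*, 2021.

[13] N. Sugishita and M. Carvalho, "Complexity of bilevel linear programming with a single upper-level variable," preprint, 2025.

[14] X. Xie and H. S. Seung, "Equivalence of backpropagation and contrastive Hebbian learning in a layered network," *Neural Computation*, vol. 15, 2003.

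[15] M. Telgarsky, "Benefits of depth in neural networks," in *COLT*, 2016.

[16] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, 1998.

[17] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[19] K. Kim, A. Gupta, H.-C. Choi, and I. Hwang, "Safety-guaranteed reinforcement learning based on multi-class support vector machine," arXiv:2006.07446, 2020.

## Appendix

Write $i\sim j$ if two distinct points share a block, and let $A$ be the adjacency matrix of this relation on the training set. Put

$$
\tau=e^{2\gamma},\quad \kappa=\tau^{-h},\quad \theta=\kappa(\tau-1),\quad z=1+\tau+\dots+\tau^{h-1},\quad \zeta=z-1,\quad s=\zeta-2r .
$$

As $\gamma$ increases from $0$ to $\infty$, $z$ increases from $h$ to $\infty$. We have $\theta z=1-\kappa$ and $\kappa\tau\le h/z$. We work with the scaled multipliers $a_i=\theta\alpha_i$.

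The two lemmas below remove the constant part of the kernel by the equality constraint, and then solve for groups of equal multipliers in closed form. Both steps are used for the limit $\gamma\to\infty$ in [19, Lemma 1 and Theorem 1]; see also [9]. Here they are exact at finite $\gamma$.

**Lemma 1** For all $\gamma>0$ and $C\in(0,\infty]$, the offset is $b=0$, and $f(x)=\sum_{j\sim x}y_ja_j$ at every probe $x$. On any union of connected components of $A$, the vector $a$ is the unique vector with $0\le a_i\le\theta C$ such that

$$
za_i+\sum_{j}A_{ij}y_iy_ja_j\ \begin{cases}\ge1&\text{if }a_i<\theta C,\\ \le1&\text{if }a_i>0.\end{cases} \tag{5}
$$

*Proof.* The kernel value of two distinct points is $\kappa+\theta$ if they share a block and $\kappa$ otherwise. The Gram matrix is therefore $\kappa\mathbf 1\mathbf 1^\top+\theta(zI+A)$. Since $\sum\alpha_iy_i=0$, the constant $\kappa$ contributes nothing to $f$.

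By construction, the training set has an involution that preserves $A$ and reverses every label. The unique solution $\alpha$ is invariant under it. Thus $b$ satisfies (2) if and only if $-b$ does, and the midpoint is $0$. The formula for $f$ follows, and (2) becomes (5).

Let $\Phi$ be the Boolean data matrix and $Y=\operatorname{diag}(y)$. The matrix $zI+A=\Phi\Phi^\top+(z-h)I$ is positive definite. Conditions (5) characterize the minimizer of $\frac12a^\top Y(zI+A)Ya-\mathbf 1^\top a$ over the box. This problem is strictly convex and separates over components, which gives uniqueness. ∎

Call $(\gamma,C)$ *regular* if $0\le s\le3$ and $\theta C\ge\frac{5}{4(\zeta+r)}$.

**Lemma 2**

(a) If $f\ge0$ at the first three guards, then $(\gamma,C)$ is regular.

(b) If $C\ge1$ and $0\le s\le3$, then $(\gamma,C)$ is regular. In this case $f>0$ at the first guard, and $f$ has the signs of $s$ and $3-s$ at the second and third guards.

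(c) If $(\gamma,C)$ is regular, all copies of a gate $g$ have the same scaled multiplier $a_g$. These multipliers depend only on $s$, are continuous in $s$, and satisfy

$$
D_ga_g=\Big(\beta_g+\sum_{g'}W_{gg'}a_{g'}\Big)_+,\qquad r\le D_g\le3r. \tag{6}
$$

Here $\beta_{c_0}\in[0.5,0.51]$ and $\beta_{\xi_0}=\rho:=s/(4r+s)\le1/r$. All neutral gates have the same $D_g=D$ and the same $\beta_g=\beta$, with $0\le\beta\le2\rho^2$. Also, $a_g\le1$ for every gate.

*Proof.* By (5), every point in a gauge block of size $m$ has scaled multiplier $\nu_m=\min\{\theta C,1/(\zeta+m)\}$. If $4\nu_1\ge5\nu_r$, then $\nu_r<\theta C$. Hence $\nu_m=1/(\zeta+m)$ for $m\ge r$, and $\theta C\ge\nu_1\ge\frac5{4(\zeta+r)}$. The values at the second and third guards are then

$$
\frac{s}{(\zeta+r)(\zeta+2r)}\qquad\text{and}\qquad\frac{3-s}{(\zeta+r)(\zeta+2r+1)} .
$$

This proves (a). In case (b) we have $\kappa\le h/z\le0.01$. Therefore $\theta C\ge\nu_1\ge0.99/(\zeta+1)>\frac5{4(\zeta+r)}$, and the same formulas apply.

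For (c), define, with sums over the $(m,\sigma)$-cells attached to one copy of $g$,

$$
D_g=z-\sum\frac{m}{\zeta+m},\qquad \beta_g=1-\sum\frac{\sigma m}{\zeta+m}.
$$

Then $2r-16\le D_g\le2r+4$, $\beta_{c_0}=(2r+s)/(4r+s)$ and $\beta_{\xi_0}=\rho$. For a neutral gate, the bias has a double zero at $s=0$:

$$
\beta=1+\frac{9r}{\zeta+r}-\frac{16r}{\zeta+2r}=\frac{s^2}{(3r+s)(4r+s)}\le2\rho^2 .
$$

Including the chain, the absolute row sums of $W$ are at most $\Delta$, so $\operatorname{diag}(D_g)-W$ is positive definite. Equations (6) are thus the optimality conditions of a strongly convex quadratic over the nonnegative orthant. They have a unique solution, which is continuous in $s$. At its largest coordinate, (6) gives

$$
\max_ga_g\le\frac{0.51}{2r-16-\Delta}\le\frac1{\zeta+r}.
$$

Assign $a_g$ to every copy of $g$. Assign $(1-\sigma a_g)/(\zeta+m)$ to every point of an $(m,\sigma)$-cell attached to such a copy. By regularity, all these values are below $\theta C$, and the cell values are positive. At a cell point, the left side of (5) equals $1$. At a copy of $g$, it equals

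$$
1+D_ga_g-\beta_g-\sum_{g'}W_{gg'}a_{g'} .
$$

So (5) holds by (6), and Lemma 1 identifies these values with the SVM solution. ∎

**Proof of Theorem 1.** Let $(\gamma,C)$ be regular. Write $U_\ell=a_{u_\ell}$, $U=U_0$ and $X=a_{\xi_0}$. Let $H_\ell$ be the largest $a_g$ in layer $\ell$, with $H_{L+1}=0$. Put $\eta=2\Delta^2/r$, and note that $r\ge10^4$ and $1/r\le\eta\le10^{-4}$.

*Step 1: Feedback is weak.* We claim that

$$
\Delta H_\ell\le\eta(H_{\ell-1}+\beta)\qquad(1\le\ell\le L+1). \tag{7}
$$

This is trivial for $\ell=L+1$. If it holds for $\ell+1$, where $\ell\ge1$, then (6) gives $rH_\ell\le\beta+\Delta H_{\ell-1}+\eta(H_\ell+\beta)$. Hence $\frac r2H_\ell\le\Delta(H_{\ell-1}+\beta)$, which is (7).

In Steps 2 and 3 we assume that $X\le8U$, which says that $f\ge0$ at the fourth guard. By (7), layer $1$ then contributes at most $\eta(8U+\beta)$ in absolute value to the equations of $u_0$ and $\xi_0$.

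*Step 2: The neutral bias is negligible.* The equation of $\xi_0$ gives $24rU\ge\rho-\eta(8U+\beta)$. Since $\beta\le2\rho^2\le\rho/2$, we obtain

$$
\rho\le50rU. \tag{8}
$$

Along the chain,

$$
a_{c_i}\le\frac2r\,(a_{c_{i-1}}+2\beta)\qquad(1\le i\le P).
$$

For $i=P$ this follows from $rU\le\beta+a_{c_{P-1}}+\eta(8U+\beta)$. For $i<P$ it follows by downward induction from $ra_{c_i}\le\beta+a_{c_{i-1}}+a_{c_{i+1}}$.

Iterating from $a_{c_0}\le1$ gives $U\le(2/r)^P+5\beta/r$. With (8), this yields $\rho\le50r(2/r)^P+500\rho^2$. Since $500\rho\le1/2$,

$$
\rho\le100r(2/r)^P. \tag{9}
$$

Multiply (8) and (9), and use $2/r\le r^{-1/2}$ and $P=4L+8$:

$$
\beta\le2\rho^2\le10^4r^2(2/r)^PU\le r^{-1-2L}U\le\eta(6r)^{-L}U. \tag{10}
$$

We also need a lower bound on $U$. All terms in the equations of $c_0,\dots,c_{P-1}$ are nonnegative. Therefore $a_{c_0}\ge1/(6r)$ and $a_{c_i}\ge a_{c_{i-1}}/(3r)$ for $1\le i<P$. The equation of $u_0$ gives $3rU\ge a_{c_{P-1}}-8\eta U$. Thus

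$$
U\ge(6r)^{-P-1}>0. \tag{11}
$$

*Step 3: The layers evaluate the network.* We show by induction on $\ell$ that $U_\ell\ge(6r)^{-\ell}U$ and that the ratios $v(g)$ satisfy Definition 1 through layer $\ell$. This holds for $\ell=0$.

Suppose it holds for $\ell-1$. A partial $\delta$-evaluation extends to a full one by setting the remaining errors to zero. So $\delta$-boundedness gives $H_{\ell-1}\le13U_{\ell-1}$. By (10), $\beta\le\eta U_{\ell-1}$. Applying (7) twice,

$$
\beta+\Delta H_{\ell+1}\le\beta+\eta(H_{\ell-1}+2\beta)\le15\eta U_{\ell-1}.
$$

For $g$ in layer $\ell$, let $\Sigma_g=\sum_{g'\text{ in layer }\ell-1}W_{gg'}v(g')$. Then $|\Sigma_g|\le13\Delta$ and $\Sigma_{u_\ell}=1$. Equation (6) becomes

$$
Da_g=U_{\ell-1}(\Sigma_g+\epsilon_g)_+,\qquad|\epsilon_g|\le15\eta .
$$

Taking $g=u_\ell$ shows that $U_\ell\ge U_{\ell-1}/(6r)$. Dividing by the equation of $u_\ell$ gives $v(g)=(\Sigma_g+e_g)_+$, where

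$$
|e_g|=\frac{|\epsilon_g-\Sigma_g\epsilon_{u_\ell}|}{1+\epsilon_{u_\ell}}\le2\cdot15\eta\cdot14\Delta=\frac{840\Delta^3}{r}\le\delta .
$$

This completes the induction, and (11) gives $U_\ell\ge(6r)^{-5L-9}$. By Lemma 1, the value of $f$ at a readout probe is $\sum\lambda_ga_g=U_\ell\sum\lambda_gv(g)$. Together with Lemma 2(a), this proves the first statement.

*Step 4: The input sweeps its range.* Let $C\ge1$. By Lemma 2(b), every $s\in[0,3]$ gives a regular pair, with $f\ge0$ at the first three guards.

At $s=0$ we have $\rho=\beta=0$, so (6) and (7) give $rX\le\eta\max(X,U)$. This forces $X\le\eta U/r$. Then (11) applies, and $v(\xi_0)=X/U<1$.

At $s=3$ we have $\rho>1/(2r)$, which violates (9). Hence $X>8U$ there.

By continuity, there is a smallest $s_1\in(0,3)$ at which $X=8U$. Let $\Gamma$ be the set of $\gamma$ with $s\in[0,s_1]$; by Lemma 2(c), it does not depend on $C$. On $\Gamma$ all four guards are nonnegative, so the values $v(g)$ are defined and continuous. The input $v(\xi_0)$ starts below $1$ and ends at $8$. Where it lies in $[1,7]$, we have $0<s<3$ and $X<8U$, so all four guards are positive. This proves the second statement. ∎

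**Remark 1.** The data set enters the proof only through the matrix $zI+A$, which gives two extensions.

- For the linear SVM with squared hinge loss, the dual has no upper bounds and has the matrix $zI+A$ with $z=h+1/(2C)$. The lower bounds and the NP-hardness in Theorem 2 therefore hold for tuning its penalty $C$ on Boolean data.
- Let $\varphi(\gamma\|x-x'\|)$ be a strictly positive definite kernel in every dimension, with $\varphi$ continuous and strictly decreasing from $1$ to $0$. The Laplace and Matérn kernels are examples. Set $\kappa=\varphi(\gamma\sqrt{2h})$, $\theta=\varphi(\gamma\sqrt{2h-2})-\kappa$ and $z=(1-\kappa)/\theta$. Then $z$ is continuous, and $z\to\infty$ and $\kappa\to0$ as $\gamma\to\infty$. The proof allows any larger integer $r$, so we can make $s$ sweep $[0,3]$ while $\kappa\le0.01$. The lower bounds in the first two statements of Theorem 2 follow, with constants depending on $\varphi$.

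**Remark 2.** The complexity comes from the inequality constraints of the SVM. Kernel ridge regression with a fixed rational ridge parameter solves a single linear system, so the factor $3^n$ disappears from the upper bound. Its bandwidth has VC dimension $O(\log(nM))$ on $M$-integral tasks, and can be tuned exactly in polynomial time on Boolean data.
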